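# Any Landmarks Will Do: Sharp Thresholds for the Nyström Permutation Test

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Nyström two-sample test projects the maximum mean discrepancy (MMD) onto $\ell$ landmarks taken from the $n$ observations. Its known guarantees require landmarks drawn at random and without regard to the sample labels. We ask how many landmarks make their choice irrelevant, even if it is made by an adversary who sees the labelled data. For the Gaussian kernel and bounded densities on a compact subset of $\mathbb R^d$, $d\ge2$, we find two sharp thresholds. The test is asymptotically valid under every selection rule if and only if $\ell\gg(\log n)^{d-1}$. For minimax power under every rule, order $(\log n/\log\log n)^{2d-1}$ landmarks are necessary and sufficient. The main tool is a large deviation theorem: the probability that $\ell$ random landmarks miss a fixed small accuracy is $\exp(-\Theta(\ell^{d/(d-1)}))$.

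## 1 Introduction

Suppose that we hold independent samples
$$X_1,\dots,X_{n_X}\overset{iid}{\sim}P,\qquad Y_1,\dots,Y_{n_Y}\overset{iid}{\sim}Q,$$
and must decide whether $P=Q$. The MMD permutation test does so at a cost quadratic in $n=n_X+n_Y$. Chatalic, Letizia, Schreuder and Rosasco (2025) reduce the cost by projecting onto $\ell$ landmarks, which are chosen once and reused for all permutations.

Their analysis restricts this choice twice. For the level, the landmarks must be selected symmetrically from the pooled data. As they point out, this excludes even sampling from each of the two samples separately. For the power, the landmarks are drawn according to ridge leverage scores. Yet they report similar empirical performance for pooled and separate sampling, and their experiments use uniform sampling successfully as well.

This suggests a question: **how large must $\ell$ be for all $\binom n\ell$ choices to work?** An answer covers supervised selection and repeated redrawing of the landmarks. One might expect $\ell$ to be proportional to $n$, since an adversary can avoid a whole region of the data. For the Gaussian kernel, we show that the answer is polylogarithmic.

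- With $\ell\gg(\log n)^{d-1}$, all choices asymptotically give the decision of the exact test under the null. With fewer landmarks, some rule inflates the type I error (Theorem 1).
- With $\ell\ge C(\log n/\log\log n)^{2d-1}$, all choices attain the minimax separation rate. With a smaller constant, some rule misses alternatives at distance $n^{-0.01}$ (Theorem 2).
- To reach Nyström error $m^{-m}$, order $m^d$ well-chosen landmarks are needed. For the worst choice, the required number is larger by a factor of order exactly $(\log n/\log m)^{d-1}$ (Theorem 4).

**Organization of the paper.** Section 2 gives the setting and Section 3 discusses earlier work. Section 4 describes the test. Section 5 states the guarantees and their main ingredients. The appendices contain the proofs.

| Notation | Meaning |
|---|---|
| $W=(W_1,\dots,W_n)$ | pooled data, with the $X_i$ listed first |
| $n_*=n_Xn_Y/n$ | effective sample size |
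| $Z,\ \Pi_Z,\ K_Z$ | landmarks, their projector, their kernel matrix |
| $\mathcal E(Z)$ | Nyström error of $Z$ |
| $\mathcal P$ | number of permutations |

## 2 Background

### 2.1 The testing problem

Fix $d\ge2$ and a compact set $\mathcal Z\subset\mathbb R^d$ of diameter at most $b$, where $b\ge1$. The first assumption below is in force throughout. The second is used only for lower bounds.

**Assumption 1.** $P$ and $Q$ are supported on $\mathcal Z$ and have densities at most $D$, where $D\ge1$.

**Assumption 2.** The densities are at least $1/D$ on a ball $B\subset\mathcal Z$, which we take to be centred at the origin.

The positive constants $c,C,m_0,n_0$ depend only on $d,b,D$ and, in lower bounds, on the radius of $B$. The letter $m$ always denotes an integer with $m\ge m_0$.

### 2.2 The Gaussian kernel and the Nyström error

After rescaling, the kernel is $\kappa(x,y)=e^{-|x-y|^2/2}$. Let $\mathcal H$ be its reproducing kernel Hilbert space and $\phi(x)=\kappa(x,\cdot)$. Put $\mu(P)=\int\phi\,dP$ and $\mathrm{MMD}(P,Q)=\|\mu(P)-\mu(Q)\|$.

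The elements of $\mathcal H$ are the functions $f(x)=e^{-|x|^2/2}F(x)$, where $F(z)=\sum_\nu c_\nu z^\nu$ has real coefficients and
$$\|f\|^2=\sum_\nu \nu!\,c_\nu^2=\pi^{-d}\int_{\mathbb C^d}|F(z)|^2e^{-|z|^2}dz<\infty \tag{1}$$
(Steinwart, Hush and Scovel, 2006). We call $F$ the *entire part* of $f$ and write $\|F\|=\|f\|$. By Cauchy–Schwarz, $|F(z)|\le\|F\|e^{|z|^2/2}$.

For a finite set $Z\subset\mathcal Z$, let $\Pi_Z$ be the orthogonal projector onto the span of $\phi(Z)$. Define
$$r_Z(x)=\|\phi(x)-\Pi_Z\phi(x)\|=\max\{f(x):\|f\|\le1,\ f|_Z=0\},\qquad \mathcal E(Z)=\max_{x\in\mathcal Z}r_Z(x).$$
Both quantities decrease when landmarks are added. Gram–Schmidt gives
$$(\det K_Z)^{1/2}=\prod_{j=1}^\ell r_{\{z_1,\dots,z_{j-1}\}}(z_j). \tag{2}$$

## 3 Related work

**Efficient kernel tests.** The MMD test is due to Gretton et al. (2012). Its separation rate $n_*^{-1/2}$ is minimax (Kim and Schrab, 2023). Subquadratic tests with optimality guarantees include those of Domingo-Enrich et al. (2023), Choi and Kim (2024) and Choi, Pandey and Sarkar (2026). The closest work is Chatalic et al. (2025), whose guarantees concern label-blind random landmarks. Kohout (2026) bounds the projected MMD for arbitrary landmarks through a computable residual, and controls that residual when the landmarks cover the data.

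**Landmark selection.** Standard Nyström bounds use a number of random landmarks proportional to $\log(1/\delta)$ to reach confidence $1-\delta$ (Rudi et al., 2015). Bounds based on the fill distance (Wendland, 2005; Belkin, 2018) require landmarks throughout the domain. Neither approach gives failure probabilities below $e^{-C\ell}$, so neither survives a union bound over all $\ell$-subsets when $\ell=o(n)$.

**Arbitrary nodes.** In dimension one, Gaussian interpolation converges for any distinct nodes in an interval (Yarotsky, 2013; Karvonen and Suzuki, arXiv:2209.12473). This fails for $d\ge2$, because the nodes may lie on a hyperplane. Theorem 4 gives a sharp multivariate replacement for nodes chosen within a random sample. It is related to the connect-the-dots problem, studied for classes of finite smoothness by Arias-Castro et al. (2005).

**Techniques.** Comparing two bounds on an interpolation determinant is the strategy of Bombieri and Pila (1989). Altschuler and Parrilo (2023) show that smooth kernels have low approximate rank on algebraic varieties, and Lemma 5 is an analogue for analytic zero sets. Lemma 6 is a standard Remez-type estimate (compare Brudnyi, 1999). Lemma 9 is an instance of the classical Poincaré–Fatou–Bieberbach construction; for bounded holomorphic functions on hypersurfaces, see also Sibony and Wong (1981).

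## 4 The permutation test with arbitrary landmarks

A *rule* is a measurable, possibly randomized, way of selecting $\ell\ge1$ distinct observations $Z$ from the labelled data. It is *label-blind* if the conditional law of $Z$ depends only on the unordered pooled sample.

Fix $\alpha\in(0,1)$ and $\mathcal P\ge1$. Let $\sigma_0$ be the identity, and let $\sigma_1,\dots,\sigma_{\mathcal P}$ be uniform permutations, independent of each other and of $(W,Z)$. Set
$$\Delta_p=\frac1{n_X}\sum_{i\le n_X}\phi(W_{\sigma_p(i)})-\frac1{n_Y}\sum_{i>n_X}\phi(W_{\sigma_p(i)}),\qquad \hat\Psi_p=\|\Pi_Z\Delta_p\|.$$
Let $j^>$ and $j^=$ count the indices $0\le p\le\mathcal P$ with $\hat\Psi_p>\hat\Psi_0$ and $\hat\Psi_p=\hat\Psi_0$. The *Nyström test* rejects with probability $(\alpha(\mathcal P+1)-j^>)/j^=$, clipped to $[0,1]$. This is the algorithm of Chatalic et al. (2025). The *exact test* replaces $\Pi_Z$ by the identity. When comparing tests, we use the same permutations and the same uniform variable for the final randomization.

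Under the null, the statistics of the exact test are exchangeable, as are those of the Nyström test with a label-blind rule. These tests therefore reject with probability exactly $\alpha$.

**A finite-sample safeguard.** The quantity $\hat{\mathcal E}=\max_i r_Z(W_i)\le\mathcal E(Z)$ is computable in $O(n\ell^2)$ operations. The triangle inequality gives
$$0\le\|\Delta_p\|-\hat\Psi_p\le2\hat{\mathcal E}, \tag{3}$$
as in Kohout (2026). Let the *guarded test* reject when fewer than $c_\alpha=\lfloor\alpha(\mathcal P+1)\rfloor$ indices $p\ge1$ satisfy $\hat\Psi_p+2\hat{\mathcal E}\ge\hat\Psi_0$. Whenever it rejects, so do the Nyström test and, by (3), the exact test. It thus has level at most $\alpha$ for every rule and every $n$. What needs proof is that it retains power.

## 5 Statistical guarantees

### 5.1 Level and power guarantees

**Theorem 1 (Level).** *Fix $P=Q$, $\alpha$ and $\mathcal P$. Let $n_*\to\infty$ and $\ell\to\infty$, with $\ell\le n$.*

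1. *If $\ell/(\log n)^{d-1}\to\infty$, then with probability tending to one, all $\binom n\ell$ landmark sets give the decision of the exact test. In particular, the type I error of the Nyström test tends to $\alpha$ uniformly over all rules.*
2. *If $\liminf\ell/(\log n)^{d-1}<\infty$ and Assumption 2 holds, then for some rule the type I error has limit superior strictly greater than $\alpha$.*

**Theorem 2 (Power).** *Let $\ell_n^\star=(\log n/\log\log n)^{2d-1}$.*

1. *Let $n\ge n_0$, $C\ell_n^\star\le\ell\le n$, $\alpha(\mathcal P+1)\ge1$ and $\beta\in(0,1)$. Suppose that*
$$\mathrm{MMD}(P,Q)\ge C\sqrt{\frac{\log(e/(\alpha\beta))}{n_*}}.$$
*Then, with probability at least $1-\beta-n^{-\ell}$, the Nyström and guarded tests reject for all landmark sets simultaneously.*
2. *Fix $\epsilon>0$, $\alpha$, $\mathcal P$, and $P$ satisfying Assumption 2. There are $c_\epsilon>0$ and distributions $Q_n$, with densities converging uniformly to that of $P$, such that $\mathrm{MMD}(P,Q_n)\ge n^{-\epsilon}$ for large $n$ and the following holds. If $n_*\to\infty$ and $\ell\le c_\epsilon\ell_n^\star$, then for some label-blind rule the power of the Nyström test tends to $\alpha$.*

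Thus $C\ell_n^\star$ landmarks, chosen in any way, give the guarded test both finite-sample level and the minimax rate.

### 5.2 Main ingredients

#### 5.2.1 Quality of the Nyström approximation

**Theorem 3 (Large deviations).** *Let $Z$ consist of $\ell\ge Cm^d$ independent points, each with law $P$ or $Q$. Then*
$$\mathbb P[\mathcal E(Z)\ge m^{-m}]\le m^{-c(\ell/m)^{d/(d-1)}}.$$
*Under Assumption 2, this probability is at least $m^{-C(\ell/m)^{d/(d-1)}}$.*

In particular, $O(m^d+m\log^{1-1/d}(1/\delta))$ landmarks, sampled uniformly without replacement, reach error $m^{-m}$ with probability $1-\delta$. The cost of confidence is sublinear in $\log(1/\delta)$. The term $m^d$ is necessary for any landmarks (Appendix B.1).

Write $\mathcal E_\ell^{\max}$ for the largest value of $\mathcal E(Z)$ over all $\ell$-subsets of the data, and set
$$L(m,n)=m^d\left(\frac{\log n}{\log m}\right)^{d-1}.$$

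**Theorem 4 (The worst landmarks).**

1. *If $m\le n$ and $CL(m,n)\le\ell\le n$, then $\mathcal E_\ell^{\max}<m^{-m}$ with probability at least $1-n^{-\ell}$.*
2. *Under Assumption 2, if $m\le n^c$ and $\ell\le cL(m,n)$, then $\mathcal E_\ell^{\max}\ge m^{-m}$ with probability at least $1-\sqrt n\,e^{-\sqrt n}$.*

In the upper bounds, $c$ and $C$ depend only on $d$, and one may take $m_0=C_d(Db^d)^3$. For bounded densities with exponential tails, we can condition on the data lying in a ball of radius $O(\log n)$. It follows that, with high probability, every set of $(\log n)^{C}$ observations has error at most $1/n$ on that ball.

#### 5.2.2 Why bad landmarks are rare

Landmarks with a large error lie on the zero set of a function that is not too small. Their kernel matrix then behaves as if the dimension were $d-1$.

**Lemma 5.** *If $|Z|=\ell$ and $\mathcal E(Z)\ge m^{-m}$, then for every integer $T\ge1$,*
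$$(\det K_Z)^{1/2}\le m^{\,m\ell+2mT^d-\ell T/4}.$$

On the other hand, while the error is large, a new random point rarely contributes a tiny factor to (2).

**Lemma 6.** *If $Z$ is fixed, $\mathcal E(Z)\ge m^{-m}$, and $X$ has law $P$ or $Q$, then $\mathbb E[r_Z(X)^{-1/(16m)}]\le m$.*

#### 5.2.3 Constructing bad landmarks

**Proposition 7.** *Under Assumption 2 there are constants $C_2,C_3\ge1$ with the following property. For all integers $T\ge k\ge2$, there are $kT^{d-1}$ disjoint cells in $B$, each of probability at least $k^{-C_3T/k}$ under both $P$ and $Q$, such that every set $Z$ of points from distinct cells satisfies $\mathcal E(Z)\ge k^{-C_2k}$.*

The simplest construction places the cells along a hyperplane, but it loses a power of $\log\log n$ in Theorem 1. We use instead a transcendental hypersurface whose coordinate functions stay bounded on its entire complex locus.

## 6 Conclusion

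For the Gaussian kernel in fixed dimension, polylogarithmically many landmarks make the Nyström test insensitive to their selection, and we have found the exact order for both level and power. The approximation result has no analogue for Matérn kernels. Their spaces contain smooth bump functions, which vanish on a constant fraction of the data.

Our constants grow quickly with $d$ and the diameter, so the thresholds are not numerical prescriptions. The results also concern the exact projector. Adversarial landmarks can be very ill-conditioned, and a truncated pseudo-inverse is not covered. The case of growing dimension remains open.

## Appendix A. Upper bounds on the Nyström error

Take $m_0=C_d(Db^d)^3$ with $C_d$ large. Then $2b\le m^{1/4}$ and $2^de^{dm/2}\le m^m$. Put $R=\sqrt m$.

In both lemmas, translate so that $r_Z$ attains its maximum over $\mathcal Z$ at the origin. Then $\mathcal Z\subset\{|x|\le b\}$, and there is $f\in\mathcal H$, with entire part $F$, such that
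$$\|f\|\le1,\qquad F|_Z=0,\qquad F(0)\ge m^{-m}.$$

### A.1 Proof of Lemma 5

For $s>0$, consider the Hardy norm $\|\sum c_\nu z^\nu\|_s^2=\sum|c_\nu|^2s^{2|\nu|}$. It is the $L^2$ norm for the uniform probability on the torus $|z_1|=\dots=|z_d|=s$. Let $\mathrm{vol}_s$ denote the square root of a Gram determinant in this norm. Put $r=2b$ and $\theta=r/R\le m^{-1/4}$.

Let $U$ be the list $(z^\nu F)_{|\nu|<T}$, of length $M\le T^d$, and put $\Lambda=\sum_{|\nu|<T}|\nu|$. Let $V=(F_1,\dots,F_\ell)$ be the entire parts of an orthonormal basis $(f_i)$ of the span of $\phi(Z)$. Then
$$(\det K_Z)^{1/2}=|\det(f_i(z_j))|\le|\det(F_i(z_j))|.$$
We bound $\mathrm{vol}_r(U,V)$ from both sides.

**Step 1: upper bound.** The inclusion from the space with norm $\|\cdot\|_R$ into the space with norm $\|\cdot\|_r$ has singular values $\theta^{|\nu|}$. The product of the largest $M+\ell$ of them is at most $\theta^{\Lambda+\ell T}$. Moreover, $\|F\|_R$ and all $\|F_i\|_R$ are at most $e^{dm/2}$. Hadamard's inequality gives
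$$\mathrm{vol}_r(U,V)\le\theta^{\Lambda+\ell T}\,\mathrm{vol}_R(U,V)\le r^\Lambda\theta^{\ell T}e^{dm(M+\ell)/2}.$$

**Step 2: lower bound.** Project $U$ onto the polynomials of degree less than $T$. With monomials ordered by degree, the coefficient matrix is triangular with diagonal $F(0)$. Hence $\mathrm{vol}_r(U)\ge r^\Lambda m^{-mM}$.

Let $V'$ be the projection of $V$ onto the orthogonal complement of $U$ for $\|\cdot\|_r$. Then $\mathrm{vol}_r(U,V)=\mathrm{vol}_r(U)\,\mathrm{vol}_r(V')$. Since $U$ vanishes on $Z$, the lists $V$ and $V'$ take the same values there. Evaluation at a point of $Z$ has norm at most $(4/3)^{d/2}\le2^d$. Therefore $|\det(F_i(z_j))|\le2^{d\ell}\,\mathrm{vol}_r(V')$.

Combining the two steps,
$$(\det K_Z)^{1/2}\le2^{d\ell}\theta^{\ell T}e^{dm(M+\ell)/2}m^{mM}\le m^{m\ell+2mT^d-\ell T/4}.\qquad\blacksquare$$

### A.2 Proof of Lemma 6

Fix a real unit vector $u$ and let $\psi(t)=e^{-m/2}F(tu)$. Then $|\psi|\le1$ on the disc $|t|\le R$, and $|\psi(0)|\ge m^{-2m}$. Let $a_1,\dots,a_k$ be the zeros of $\psi$ in $|t|\le\sqrt R$, with multiplicity, and write
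$$\psi(t)=\psi_0(t)\prod_{j=1}^k\frac{R(t-a_j)}{R^2-\bar a_jt}.$$
The maximum principle gives $|\psi_0|\le1$ on $|t|\le R$. Evaluating at zero then gives $k\le8m$ and $|\psi_0(0)|\ge m^{-2m}$.

The function $-\log|\psi_0|$ is nonnegative and harmonic on $|t|<\sqrt R$. By Harnack's inequality, $|\psi_0(t)|\ge m^{-6m}$ for $|t|\le b\le\sqrt R/2$. Hence, for $0\le t\le b$,
$$r_Z(tu)\ge|f(tu)|\ge|\psi(t)|\ge m^{-6m}\prod_{j=1}^k\frac{|t-a_j|}{2R}.$$

Put $s=1/(16m)$. Each factor in the product is at most one, and $sk\le1/2$. For $k\ge1$, the inequality of arithmetic and geometric means gives
$$\int_0^b r_Z(tu)^{-s}dt\le\frac{m^{3/8}}k\sum_{j=1}^k\int_0^b\Big(\frac{2R}{|t-a_j|}\Big)^{1/2}dt\le4\sqrt b\,m^{5/8}.$$
The final bound also holds for $k=0$. Polar coordinates now give $\mathbb E[r_Z(X)^{-s}]\le C_d'Db^dm^{5/8}\le m$. $\blacksquare$

### A.3 Upper bounds in Theorems 3 and 4

Let $\mathcal B$ be the event $\mathcal E(Z)\ge m^{-m}$. On $\mathcal B$, every initial segment of $Z$ also has error at least $m^{-m}$. Using (2) and applying Lemma 6 successively to $z_\ell,\dots,z_1$, we get
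$$\mathbb E\big[\mathbf 1_{\mathcal B}(\det K_Z)^{-s/2}\big]\le m^\ell.$$
Take $T=\lfloor(\ell/(16m))^{1/(d-1)}\rfloor$, so that $2mT^d\le\ell T/8$. Since $\ell\ge Cm^d$, we may assume $T\ge512m$. On $\mathcal B$, Lemma 5 gives $(\det K_Z)^{-s/2}\ge m^{\ell T/(128m)-\ell/16}$. Thus
$$\mathbb P[\mathcal B]\le m^{2\ell-\ell T/(128m)}\le m^{-\ell T/(256m)},$$
which is the upper bound of Theorem 3.

If $m\le n$ and $\ell\ge CL(m,n)$, then $\ell\ge Cm^d$ and the last expression is at most $n^{-2\ell}$. A union bound over at most $n^\ell$ index sets proves Theorem 4(1). $\blacksquare$

## Appendix B. Lower bounds on the Nyström error

### B.1 Interpolation near a grid

Fix integers $T\ge k\ge2$ and put $N=kT^{d-1}$. Let $\mathcal Q$ be the $N$-dimensional space of real polynomials of degree less than $k$ in the first variable and less than $T$ in each other variable. Write $|q|_\infty$ for the supremum of $|q|$ on $[-1,1]^d$. Bernstein's growth inequality, applied in each variable, gives
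$$|q(w)|\le|q|_\infty(1+2|w_1|)^k\prod_{j\ge2}(1+2|w_j|)^T,\qquad w\in\mathbb C^d. \tag{4}$$

**Lemma 8.** *There are disjoint boxes $I_1,\dots,I_N\subset[-1,1]^d$, each of volume at least $cN^{-3d}$, such that $|q|_\infty\le2^{d+1}N\max_i|q(v_i)|$ for all $q\in\mathcal Q$ and all $v_i\in I_i$.*

*Proof.* Let $\mathsf T_j$ be the Chebyshev polynomials. The Lagrange polynomials at the zeros $t_i$ of $\mathsf T_J$ are $J^{-1}(1+2\sum_{1\le j<J}\mathsf T_j(t_i)\mathsf T_j(t))$, so they are bounded by $2$ on $[-1,1]$. Hence $|q|_\infty$ is at most $2^dN$ times the maximum of $|q|$ on the product Chebyshev grid.

Markov's inequality gives $|\partial_jq|_\infty\le N^2|q|_\infty$. Let $I_i$ consist of the points of the cube within sup-distance $(2^{d+1}dN^3)^{-1}$ of the $i$th grid point. The stated inequality follows. The boxes are disjoint, since otherwise $N-1$ values would determine $q$. $\blacksquare$

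We also justify the claim that order $m^d$ landmarks are always necessary. Fix a cube $[-a,a]^d\subset B$. If $|Z|<k^d$, take $T=k$ and choose $q\in\mathcal Q$ with $|q|_\infty=1$ such that $q(\cdot/a)$ vanishes on $Z$. By (1) and (4), $\|q(\cdot/a)\|\le k^{Ck}$. Hence $\mathcal E(Z)\ge k^{-C'k}$.

### B.2 A hypersurface with bounded coordinates

**Lemma 9.** *There is an entire map $\Gamma:\mathbb C^d\to\mathbb C^d$ with real coefficients and $\Gamma(z)=z+O(|z|^2)$, whose first component $g$ satisfies $|g(z)|\le e^{2|z|}$ and*
$$|g(z)|\le1\ \Longrightarrow\ \max_j|\Gamma_j(z)|\le4^d.$$

*Proof.* Let $Sz=(z_2,\dots,z_d,z_1)$. We solve
$$g(z)=2^dg(2^{-d}z)+g(Sz/2)^2 \tag{5}$$
by a series $g=\sum_{p\ge1}g_p$ of homogeneous polynomials, with $g_1(z)=z_1$. For $p\ge2$, the equation reads
$$(1-2^{d(1-p)})\,g_p(z)=2^{-p}\sum_{i=1}^{p-1}g_i(Sz)\,g_{p-i}(Sz).$$
The factor on the left is at least $1/2$. Induction and the binomial theorem give $|g_p(z)|\le2^{p-1}|z|^p/p!$. So $g$ is entire and has the stated growth.

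Put $u_j=g(2^{-j}S^jz)$ for $j\ge0$, and $\Gamma(z)=(u_0,2u_1,\dots,2^{d-1}u_{d-1})$. Then $\Gamma(z)=z+O(|z|^2)$. Since $u_j\to0$, the sequence $|u_j|$ attains its maximum. If it does so at some $j\ge1$, then (5) gives
$$|u_j|^2=|u_{j-1}-2^du_{j+d-1}|\le(1+2^d)|u_j|.$$
Thus $\max_j|u_j|\le\max(|u_0|,1+2^d)$, which proves the implication. $\blacksquare$

For a polynomial $p$, let $|p|_*$ be the supremum of $|p|$ on the polydisc of radius $4^d$.

**Lemma 10.** *For each $k\ge1$ there is a linear map $\mathrm{Ext}$ from real polynomials to entire functions with real coefficients such that*
$$|\mathrm{Ext}\,p(z)|\le C^k|p|_*e^{4k|z|^2}\quad(z\in\mathbb C^d),$$
$$|\mathrm{Ext}\,p(z)-p(\Gamma(z))|\le C^k|p|_*|g(z)|^{2k}\quad(|z|\le c).$$

*Proof.* We use the following case of Hörmander (1990, Lemma 4.4.1). If $\omega$ is a $\bar\partial$-closed $(0,1)$-form on $\mathbb C^d$ with $\int|\omega|^2e^{-|z|^2}<\infty$, then $\bar\partial\xi=\omega$ has a solution with
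$$\int|\xi|^2e^{-|z|^2}\le2\int|\omega|^2e^{-|z|^2}.$$
The solution of least norm is linear in $\omega$.

Fix a smooth $\chi:\mathbb C\to[0,1]$ that equals one on $|w|\le1/2$ and is supported in $|w|<1$. Take
$$\omega=p(\Gamma)\,g^{-2k}\,\bar\partial(\chi\circ g).$$
This form is smooth, closed, and supported where $1/2\le|g|\le1$. Lemma 9 and Cauchy's estimate give $|\omega|\le C^k|p|_*e^{2|z|}$. Hence $\int|\xi|^2e^{-|z|^2}\le C^k|p|_*^2$.

The function $h=\chi(g)\,p(\Gamma)-g^{2k}\xi$ is entire. The mean value inequality on the unit ball around $z$ gives
$$|h(z)|\le C^k|p|_*\,e^{4k(|z|+1)+(|z|+1)^2/2},$$
which implies the first bound. On a fixed ball around the origin, $\chi(g)=1$ and $\xi$ is holomorphic. So $|\xi|\le C^k|p|_*$ on a smaller ball, which gives the second bound. Both bounds persist for $\mathrm{Ext}\,p(z)=\frac12\big(h(z)+\overline{h(\bar z)}\big)$. $\blacksquare$

### B.3 Proof of Proposition 7

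**Step 1: the cells.** Put $\rho=4\sqrt k$ and $\gamma(x)=\rho\,\Gamma(x/\rho)$. Choose a ball $B'\subset B$ around the origin, independent of $k$, on which the derivative of $\gamma$ is within $1/2$ of the identity and the second bound of Lemma 10 applies at $x/\rho$. Then $\gamma$ is injective on $B'$, and $\gamma(B')$ contains a fixed cube $[-a,a]^d$ with $a\le1$.

Let $\delta=k^{-\lambda T/k}$, where the constant $\lambda$ will be chosen large. In particular, $\delta\le a$. Define
$$v(x)=\big(\gamma_1(x)/\delta,\ \gamma_2(x)/a,\dots,\gamma_d(x)/a\big).$$
The cells are the sets $B'\cap v^{-1}(I_i)$. Each has probability at least $c\delta N^{-3d}$. Since $N\le T^d$ and $T\le k^{2T/k}$, this is at least $k^{-C_3T/k}$. On every cell, $|g(x/\rho)|\le\delta$.

**Step 2: interpolation.** For $q\in\mathcal Q$, set
$$\tilde q(u)=q(\rho u_1/\delta,\ \rho u_2/a,\dots,\rho u_d/a),\qquad F_q(z)=(\mathrm{Ext}\,\tilde q)(z/\rho).$$
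Then $\tilde q(\Gamma(x/\rho))=q(v(x))$, and (4) gives $|\tilde q|_*\le\delta^{-k}k^{CT}|q|_\infty$. Recall that $\delta^k=k^{-\lambda T}$ and note that $4k/\rho^2=1/4$. By Lemma 10 and (1), there is $C_1$ independent of $\lambda$ such that
$$\|F_q\|\le k^{(C_1+\lambda)T}|q|_\infty,\qquad |F_q-q\circ v|\le k^{(C_1-\lambda)T}|q|_\infty\ \text{ on the cells}.$$

Enlarge $C_1$ so that $2^{d+2}N\le k^{C_1T}$. Complete $Z$ to a set with one point $x_i$ in each cell. For $\lambda\ge2C_1$, Lemma 8 yields
$$|q|_\infty\le k^{C_1T}\max_i|F_q(x_i)|.$$
So $q\mapsto(F_q(x_i))_i$ is a linear bijection from $\mathcal Q$ to $\mathbb R^N$.

**Step 3: a function vanishing on $Z$.** Let $H(z)=g(z/\rho)^{2k}$. Since $|H(z)|\le e^{\sqrt k|z|}\le e^{k+|z|^2/4}$, we have $\|H\|\le C^k$. Also $|H(x_i)|\le k^{-2\lambda T}$. By Step 2, there is $q$ with $F_q(x_i)=H(x_i)$ for all $i$ and
$$\|F_q\|\le k^{(2C_1-\lambda)T}\le k^{(2C_1-\lambda)k}.$$
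At the point $x_*\in B'$ with $\gamma(x_*)=(a,0,\dots,0)$, we have $H(x_*)=(a/\rho)^{2k}\ge k^{-Ck}$. For $\lambda$ large enough, $|F_q(x_*)|\le H(x_*)/2$.

The function $H-F_q$ therefore vanishes on $Z$, has norm at most $C^k+1$, and is at least $k^{-Ck}/2$ at $x_*$. This gives $\mathcal E(Z)\ge k^{-C_2k}$. $\blacksquare$

### B.4 Lower bounds in Theorems 3 and 4

Take $m_0\ge2C_2$ and $k=\lfloor m/C_2\rfloor$, so that $k\ge2$ and $k^{-C_2k}\ge m^{-m}$.

For Theorem 3, take $T=\lceil(\ell/k)^{1/(d-1)}\rceil\ge k$. There are at least $\ell$ cells. The probability that $z_i$ lies in the $i$th cell for every $i$ is at least
$$k^{-C_3\ell T/k}\ge m^{-C(\ell/m)^{d/(d-1)}}.$$

For Theorem 4, take $T=\lfloor k\log n/(2C_3\log k)\rfloor$, which is at least $k$ when $m\le n^c$. There are at least $cL(m,n)$ cells, each of probability at least $n^{-1/2}$. Being disjoint, they number at most $\sqrt n$. All of them contain an observation with probability at least $1-\sqrt n\,e^{-\sqrt n}$. $\blacksquare$

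## Appendix C. Proof for the level (Theorem 1)

Write $D_p=\sqrt{n_*}\,\Delta_p$. Give the set of operators $0\preceq A\preceq I$ on $\mathcal H$ the weak operator topology. This set is compact and metrizable, and $(A,h)\mapsto\langle h,Ah\rangle$ is jointly continuous.

**Lemma 11.** *Fix $P=Q$ and let $n_*\to\infty$.*

1. *The vector $(D_p)_{p=0}^{\mathcal P}$ converges in law to i.i.d. centred Gaussian elements $(G_p)$ with full support in $\mathcal H$.*
2. *For a label-blind rule, every subsequence has a further subsequence along which $(\Pi_Z,(D_p))$ converges in law to $(A,(G_p))$, with $A$ independent of $(G_p)$. Almost surely, $\max_{x\in\mathcal Z}\langle\phi(x),A\phi(x)\rangle=1$ and the numbers $\langle G_p,AG_p\rangle$ are distinct.*

*Proof.* Write $D_p=\sum_ia_{pi}(\phi(W_i)-\mu(P))$. The weights are independent of the data, with $\sum_ia_{pi}^2=1$ and $\max_i|a_{pi}|\le n_*^{-1/2}$. For $p\ne p'$, we have $\mathbb E(\sum_ia_{pi}a_{p'i})^2=1/(n-1)$. Lindeberg's theorem, applied conditionally on the permutations, gives the finite-dimensional limits. Tightness holds because each $D_p$ has the same trace-class covariance as $\phi(X_1)$.

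This covariance is injective. Indeed, an $f\in\mathcal H$ that is constant $P$-almost everywhere is constant by analyticity, and it vanishes at infinity. So the Gaussian limit has full support.

For part 2, let $\mathcal F$ be generated by $Z$ and the unordered sample. Given $\mathcal F$, the $D_p$ are i.i.d. For bounded continuous $\psi$, the variable $\mathbb E[\psi(D_0)\mid\mathcal F]$ has second moment $\mathbb E[\psi(D_0)\psi(D_1)]$. By part 1, it therefore converges in $L^2$ to $\mathbb E\psi(G_0)$. Applying this to products $\prod_p\psi_p(D_p)$ shows that every joint limit has $A$ independent of $(G_p)$.

The identity for the maximum holds for $\Pi_Z$ and passes to the limit by compactness of $\mathcal Z$. In particular, $A\ne0$. Given $A$, the $\langle G_p,AG_p\rangle$ are independent nondegenerate weighted chi-square variables, so they are almost surely distinct. $\blacksquare$

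**Proof of Theorem 1(1).** Define
$$w_\eta(h)=\sup\{\|h-\Pi_Zh\|:\mathcal E(Z)\le\eta\}.$$
This function is $1$-Lipschitz in $h$. As $\eta\to0$, it tends to zero on the span of $\phi(\mathcal Z)$, which is dense by analyticity. Hence it tends to zero uniformly on compact sets.

By Lemma 11, the $D_p$ are tight and their norms have distinct limits. So for any sequence $\eta_n\to0$,
$$\mathbb P[\text{every }Z\text{ with }\mathcal E(Z)\le\eta_n\text{ gives the decision of the exact test}]\to1. \tag{6}$$
Theorem 4(1), applied with each fixed $m$, shows that $\mathcal E_\ell^{\max}\to0$ in probability. This proves the claim. $\blacksquare$

**Proof of Theorem 1(2).** Let $Z$ be an $\ell$-subset of the data maximizing $\mathcal E$, with ties broken uniformly. Let $Z'$ be a uniformly random $\ell$-subset. Both are label-blind. Our rule selects whichever has the larger rejection probability given the labelled data.

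Pass to a subsequence with $\ell=O((\log n)^{d-1})$. Theorem 4(2), with a fixed large $m$, gives $\mathcal E(Z)\ge m^{-m}$ with probability tending to one. Pass to a further subsequence as in Lemma 11. Since $\langle\phi(x),\Pi_Z\phi(x)\rangle=1-r_Z(x)^2$, the limit satisfies almost surely
$$\min_{x\in\mathcal Z}\langle\phi(x),A\phi(x)\rangle<1=\max_{x\in\mathcal Z}\langle\phi(x),A\phi(x)\rangle. \tag{7}$$
By Theorem 3 and (6), $Z'$ gives the decision of the exact test with probability tending to one.

For fixed $A\ne0$, let $\Phi_A$ be the distribution function of $\langle G_0,AG_0\rangle$. It is continuous and strictly increasing on $[0,\infty)$. Given $A$ and $G_0=h$, the limiting rejection probability is
$$\pi(A,h)=\vartheta\big(\Phi_A(\langle h,Ah\rangle)\big),$$
where $\vartheta(u)$ is the mean of $\min\{1,(\alpha(\mathcal P+1)-J)_+\}$ for $J\sim\mathrm{Bin}(\mathcal P,1-u)$. The polynomial $\vartheta$ is strictly increasing on $[0,1]$ and has integral $\alpha$. So $\pi(A,G_0)$ and $\pi(I,G_0)$ both have mean $\alpha$.

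The function $\pi(I,h)$ depends only on $\|h\|$. By (7), $\pi(A,h)$ does not, because all the $\phi(x)$ have norm one. Continuity and full support give $\mathbb E|\pi(A,G_0)-\pi(I,G_0)|>0$.

For any continuous $t$ with values in $[0,1]$, our rule rejects at least as often as the rule that selects $Z$ with probability $t(\Pi_Z,D_0)$ and $Z'$ otherwise. The rejection probability of the latter tends to
$$\mathbb E\big[t(A,G_0)\,\pi(A,G_0)+(1-t(A,G_0))\,\pi(I,G_0)\big].$$
The supremum of this expression over continuous $t$ is
$$\mathbb E\max\{\pi(A,G_0),\pi(I,G_0)\}=\alpha+\tfrac12\mathbb E|\pi(A,G_0)-\pi(I,G_0)|>\alpha.\qquad\blacksquare$$

## Appendix D. Controlling the power (Theorem 2)

### D.1 Sufficiency

Take $m=\lceil2\log n/\log\log n\rceil$. For large $n$, we have $m^{-m}\le1/n$ and $L(m,n)\le C\ell_n^\star$. By Theorem 4, $\mathcal E_\ell^{\max}\le1/n$ except with probability $n^{-\ell}$.

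Let $S$ be the distance between the average of $j$ i.i.d. unit vectors and its expectation. Then $\mathbb ES\le j^{-1/2}$, and the bounded differences inequality gives
$$\mathbb Ee^{uS}\le\exp\big(uj^{-1/2}+u^2/(2j)\big),\qquad u\ge0.$$
The same bound holds for sampling without replacement from a finite population. Indeed, the expectation of a continuous convex function of the sum is then no larger than with replacement (Hoeffding, 1963, Theorem 4; see Gross and Nesme, 2010, for the vector case). In both cases, $S\le(1+\sqrt{2t})/\sqrt j$ except with probability $e^{-t}$.

Set $t=\log(4/(\alpha\beta))$ and $\tau=2(1+\sqrt{2t})/\sqrt{n_*}$. Then $\|\Delta_0\|\ge\mathrm{MMD}(P,Q)-\tau$ except with probability $2e^{-t}\le\beta/2$.

Assume by symmetry that $n_X\le n_Y$. For $p\ge1$, $\Delta_p$ is $n/n_Y\le2$ times the difference between the mean of $n_X$ features sampled without replacement and the pooled mean. So $\mathbb P[\|\Delta_p\|>\tau]\le e^{-t}$. By Markov's inequality, fewer than $c_\alpha$ of these norms exceed $\tau$, except with probability
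$$\mathcal Pe^{-t}/c_\alpha\le2e^{-t}/\alpha=\beta/2.$$

Our hypothesis implies $\mathrm{MMD}(P,Q)>2\tau+4/n$. On the three events above, (3) gives, for every landmark set and every $p\ge1$ with $\|\Delta_p\|\le\tau$,
$$\hat\Psi_0>\tau+2/n\ge\hat\Psi_p+2\hat{\mathcal E}.$$
The guarded test therefore rejects, and so does the Nyström test. $\blacksquare$

### D.2 Necessity

Let $k=\lfloor c_1\log n/\log\log n\rfloor$, where $c_1=c_1(\epsilon)\le1$ is small. Then $k^k\le n^{c_1}$ for large $n$. Put
$$T=k^2,\qquad N=k^{2d-1},\qquad\delta=n^{-1/2},\qquad\eta=n^{-\epsilon/2}.$$
For $c_\epsilon$ small, $\ell\le N$. Fix $a\le1$ with $[-a,a]^d\subset B$.

**Step 1: the alternative.** Let $\mathsf L_j$ be the Legendre polynomial of degree $j$, which is bounded by one on $[-1,1]$. Define
$$w(y)=\eta\,e^{|y|^2/2}\,\mathsf L_{2k}(y_1/a)\,\mathrm{sign}(y_2)\,\mathbf 1_{[-a,a]^d}(y).$$
Then $\int w=0$ and $|w|\le C\eta$. For large $n$, adding $w$ to the density of $P$ defines a distribution $Q_n$. The entire part of $f=\mu(Q_n)-\mu(P)$ is
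$$F(z)=\eta\int_{[-a,a]^d}e^{z\cdot y}\,\mathsf L_{2k}(y_1/a)\,\mathrm{sign}(y_2)\,dy.$$
Since $\int_{-1}^1t^j\mathsf L_j(t)\,dt=2^{j+1}j!^2/(2j+1)!$, the coefficient of $z_1^{2k}z_2$ is at least $\eta k^{-Ck}$. For $c_1$ small, (1) gives $\mathrm{MMD}(P,Q_n)\ge n^{-\epsilon}$.

By orthogonality, $F$ is divisible by $z_1^{2k}$. It is bounded by $C$ on the unit polydisc, so the Schwarz lemma gives $|F(x)|\le C|x_1|^{2k}$ on the cube.

**Step 2: the rule.** Put $v(x)=(x_1/\delta,x_2/a,\dots,x_d/a)$ and use the cells $v^{-1}(I_i)$. Each has probability at least $c\delta N^{-3d}$, so all are occupied with probability tending to one. The rule scans the data in uniformly random order and keeps the first observation in each of the first $\ell$ cells. If one of these cells is empty, it takes a uniform subset. This rule is label-blind.

Suppose that the cells are occupied. By Lemma 8, there is $q\in\mathcal Q$ with $q\circ v=F$ on $Z$ and $|q|_\infty\le CN\delta^{2k}$. By (4),
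$$|q(v(z))|\le|q|_\infty\,\delta^{-k}(1+2|z|/a)^{dT}\le|q|_\infty\,\delta^{-k}\,T^{CT}e^{|z|^2/4}.$$
Since $F-q\circ v$ vanishes on $Z$, for $c_1$ small and $n$ large we obtain
$$\|\Pi_Zf\|\le\|q\circ v\|\le\delta^kk^{Ck^2}\le n^{-k(1/2-Cc_1)}\le1/n. \tag{8}$$

**Step 3: comparison with the null.** Couple the data $W$ under $(P,Q_n)$ with data $W'$ under $(P,P)$, using independent maximal couplings for the coordinates. Use the same scan and the same permutations. For every cell $J$,
$$\mathbb P\big[W_i\ne W_i',\ \{W_i,W_i'\}\cap J\ne\emptyset\big]\le\int_J|w|\le C\eta\,P(J).$$
Hence the first scanned pair that meets $J$ disagrees with probability at most $C\eta$. Since $\ell\eta\to0$, the two landmark sets coincide with probability tending to one.

Given the permutations, $\Delta_p-\Delta_p'$ is a sum of independent terms. Its mean is $t_pf$ with $|t_p|\le2$, and its total variance is at most $C\eta/n_*$. Together with (8), this gives $\sqrt{n_*}(\hat\Psi_p-\hat\Psi_p')\to0$ in probability for every $p$.

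By Lemma 11(2), every subsequential limit of $(\sqrt{n_*}\,\hat\Psi_p')_p$ has distinct coordinates. The two tests therefore agree with probability tending to one. The test on $W'$ rejects with probability exactly $\alpha$, so the power tends to $\alpha$. $\blacksquare$
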